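\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lemma}[thr]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thr]{Definition}
\newtheorem{remark}[thr]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\uU}{\underline{\mathfrak{U}}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tO}{\widetilde{O}}
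\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\caty}{\texttt{CATY-UL}}
\newcommand{\tractor}{\texttt{TRACTOR-UL}}
\newcommand{\sbad}{\mathsf{bad}}
\newcommand{\smid}{\mathsf{mid}}
\newcommand{\sgood}{\mathsf{good}}
\newcommand{\smax}{\mathsf{top}}

\title{Minimax Rates for Utility Learning in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk attitude of an agent can be inferred from its demonstrations in the form of a \emph{utility} function, but the known guarantees require a lot of data. Consider $N$ environments with $S$ states, $A$ actions and horizon $H$. To $(i)$ classify all $L$-Lipschitz utilities by their compatibility with the expert, or to $(ii)$ extract an $\epsilon$-compatible one, the best available bounds ask for $\tO(N^4H^4L^2/\epsilon^4)$ demonstrations and $\tO(N^2S^2AH^5/\epsilon^2)$ calls to a generative model per environment.
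In this paper, we determine the sample complexity of both tasks up to logarithmic factors.
We first show that one empirical model supports planning for \emph{all} monotone utilities at the cost known for a single one. Hence $\tO(N^2SAH^4/\epsilon^2)$ calls suffice for both tasks.
Next, we show that $\tO(NH^2/\epsilon^2)$ demonstrations suffice for $(i)$ and $(ii)$ in polynomial time, and that $\tO(H/\epsilon)$ suffice for $(ii)$ if computation is unrestricted.
We conclude with lower bounds that match these rates and hold for adaptive algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Understanding another agent means understanding both what it wants and how much risk it accepts to get it. Inverse Reinforcement Learning (IRL) \citep{ng2000} addresses the first question by fitting a reward to demonstrations. For the second, \citet{lazzati2025a} introduced \emph{Utility Learning} (UL). Here the reward is known, the expert maximizes the expectation of an unknown increasing function of the return, and the learner observes it in $N$ environments whose dynamics can be sampled.

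Many utilities can explain the same behavior, so \citet{lazzati2025a} study two tasks. Their algorithm \caty{} \emph{classifies} utilities according to how suboptimal they make the expert, and their algorithm \tractor{} \emph{extracts} one utility under which the expert is nearly optimal. Table~\ref{tab:rates} reports their two main theorems. To our knowledge, these bounds have not been improved, and no lower bound for UL is known.

Two features of these bounds stand out. First, handling all utilities instead of one multiplies the number of transition samples by $SH$. The factor $S$ looks natural, because it is unavoidable when one handles all \emph{rewards} \citep{jin2020,metelli2023}. Second, the number of demonstrations grows as $\epsilon^{-4}$. We show that neither feature belongs to the problem.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Task & Result & Demonstrations & Transition samples\\
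\midrule
Classify all utilities & \citet{lazzati2025a} & $N^4H^4L^2/\epsilon^4$ & $N^2S^2AH^5/\epsilon^2$\\
 & Theorem~\ref{thr:class} & $NH^2/\epsilon^2$ & $N^2SAH^4/\epsilon^2$\\
 & Lower bound (Theorem~\ref{thr:lower}) & $NH^2/\epsilon^2$ & $N^2SAH^4/\epsilon^2$\\
\midrule
Extract a utility & \citet{lazzati2025a} & $N^4H^4L^2/\epsilon^4$ & $N^2S^2AH^5/\epsilon^2$\\
 & Proposition~\ref{prop:md} & $NH^2/\epsilon^2$ & $N^2SAH^4/\epsilon^2$\\
 & Theorem~\ref{thr:fast} (exponential time) & $H/\epsilon$ & $N^2SAH^4/\epsilon^2$\\
 & Lower bound (Theorem~\ref{thr:lower}) & $H/\epsilon$ & $N^2SAH^4/\epsilon^2$\\
\midrule
Classify one utility & \citet{lazzati2025a} & $N^2H^2/\epsilon^2$ & $N^2SAH^4/\epsilon^2$\\
 & Proposition~\ref{prop:single} & $NH^2/\epsilon^2$ & $NSAH^4/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Average amount of data per environment, omitting constants and logarithms.}
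\label{tab:rates}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We prove that the empirical model gives accurate optimal values and policies for all monotone utilities at once, with a sample size linear in $S$ (Section~\ref{sec:challenges}).
\item We improve all four sample bounds of the classification theorem of \citet{lazzati2025a}. For the class of all utilities, the algorithm is still \caty{} (Section~\ref{sec:class}).
\item We give two extraction methods. One runs in polynomial time and needs quadratically fewer iterations than \tractor{}. The other needs only $\tO(H/\epsilon)$ demonstrations per environment (Section~\ref{sec:extract}).
\item We prove matching lower bounds for both tasks and both kinds of data (Section~\ref{sec:lower}).
\end{itemize}
Appendices~\ref{apx:notation}--\ref{apx:lower} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The notation $\tO$ hides factors polylogarithmic in $S,A,H,N,L,1/\epsilon,1/\delta$.

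\paragraph{Markov Decision Processes (MDPs).} An MDP $(\cS,\cA,H,s_0,p,r)$ has $S$ states, $A$ actions, horizon $H$, initial state $s_0$, stage-dependent transitions $p_h(\cdot|s,a)$, and deterministic rewards $r_h(s,a)\in[0,1]$. A policy may depend on the whole state-action history and may randomize. Along a trajectory, $y_h=\sum_{j<h}r_j(s_j,a_j)$ is the reward collected before stage $h$, and $G=y_{H+1}$ is the return.

\paragraph{Utilities.} Let $\uU$ be the set of continuous nondecreasing $U:[0,H]\to[0,H]$ with $U(0)=0$ and $U(H)=H$, and let $\fU$ contain its strictly increasing members. For $L\ge1$, the subsets of $L$-Lipschitz functions are $\uU_L$ and $\fU_L$. We set $J^\pi(U;p,r)=\E^\pi[U(G)]$ and $J^*(U;p,r)=\max_\pi J^\pi(U;p,r)$.

\paragraph{Enlarged state space.} A \emph{$d$-grid} for $r$ is a sequence of sets $\cY_1=\{0\},\cY_2,\dots,\cY_{H+1}\subseteq[0,H]$, each of size at most $d$, such that $y+r_h(s,a)\in\cY_{h+1}$ for all $y\in\cY_h$ and all $s,a$. Given a transition model $\hp$ and a function $u:\cY_{H+1}\to[0,1]$, define
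\begin{equation}\label{eq:dp}
\begin{gathered}
\hV^u_{H+1}(s,y)=u(y),\qquad \hV^u_h(s,y)=\max_a\hQ^u_h(s,y,a),\\
\hQ^u_h(s,y,a)=\sum_{s'}\hp_h(s'|s,a)\,\hV^u_{h+1}\big(s',y+r_h(s,a)\big).
\end{gathered}
\end{equation}
For $u=U/H$ we have $H\hV^u_1(s_0,0)=J^*(U;\hp,r)$. This value is attained by the policy $\widehat\pi_U$ that maximizes $\hQ^u_h(s_h,y_h,\cdot)$ at each stage \citep{bauerle2014}.

\section{Utility Learning with a Generative Model}\label{sec:ul}

\subsection{Problem Setting}\label{sec:setting}

We adopt the setting of \citet[Section~5]{lazzati2025a}. There are $N$ MDPs with common horizon $H$, each with at most $S$ states and $A$ actions. Their rewards $r^i$ are known and their transitions $p^i$ are not. In environment $i$, the expert follows a policy $\pi^{E,i}$ that is optimal for an unknown utility $U^E$, the same for all $i$. The learner receives a set $\cD^{E,i}$ of $\tau^E$ independent trajectories of $\pi^{E,i}$. It can also call a \emph{generative model}, which returns an independent draw from $p^i_h(\cdot|s,a)$ for any chosen $(i,h,s,a)$. The total \emph{(non)compatibility} of a utility $U$ is
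\[
\cC(U)=\sum_{i\in[N]}\Big(J^*(U;p^i,r^i)-J^{\pi^{E,i}}(U;p^i,r^i)\Big).
\]

\begin{defi}\label{def:tasks}
Let $\epsilon,\delta\in(0,1)$. An algorithm is \emph{$(\epsilon,\delta)$-correct for classification} if, with probability at least $1-\delta$, it outputs a rule that, for all $U\in\fU_L$ and $\Delta\ge0$, accepts when $\cC(U)\le\Delta-\epsilon$ and rejects when $\cC(U)>\Delta+\epsilon$. It is \emph{$(\epsilon,\delta)$-correct for extraction} if, whenever $U^E\in\uU_L$, with probability at least $1-\delta$ it outputs $\widehat U\in\uU$ with $\cC(\widehat U)\le\epsilon$.
\end{defi}

Our algorithms use the following parameters, whose constants we have not optimized:
\begin{equation}\label{eq:params}
\kappa=\frac{\epsilon}{25000\,NH},\qquad
\epsilon_0=\frac{1}{\lceil L/\kappa\rceil},\qquad
d=\frac{H}{\epsilon_0}+1,\qquad
\Lambda=\log\frac{2SAHNL}{\epsilon\delta}.
\end{equation}
As in \citet{wu2023}, we round each reward $r^i$ to the nearest multiple of $\epsilon_0$, and call the result $\overline r^i$. The sets $\cY_h=\epsilon_0\mathbb Z\cap[0,h-1]$ form a $d$-grid for $\overline r^i$. Rounding changes every return by at most $H\epsilon_0/2$. So, for every policy $\pi$ and every $U\in\uU_L$,
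\begin{equation}\label{eq:round}
|J^\pi(U;p^i,r^i)-J^\pi(U;p^i,\overline r^i)|\le H\kappa/2,
\end{equation}
and the same holds for $J^*$. Given a budget of $\tau$ calls per environment, the \emph{empirical model} $\hp^i$ consists of the empirical frequencies of $n=\lfloor\tau/(SAH)\rfloor$ draws at each $(s,a,h)$.

\subsection{Challenges and Solution}\label{sec:challenges}

The main difficulty is to estimate $J^*(U;p,r)$ for all $U$ at once. \citet{lazzati2025a} do so by learning every row of $p$ in $\ell_1$ norm, which costs the factor $S$. A union bound over an $\epsilon$-net of utilities would replace $S$ with a factor of order $H/\epsilon$. We avoid both by treating two ranges of scales differently.

\paragraph{Fine scales.} At resolution $\gamma$, monotone $[0,1]$-valued functions on $d$ points have metric entropy $O(\gamma^{-1}\log d)$. Recursion \eqref{eq:dp} does not expand sup-norm distances, so the value functions inherit this entropy whatever $S$ is. By chaining \citep{dudley1967}, all the scales below $\gamma$ contribute $\tO(\sqrt{\gamma/n})$ per stage. For $\gamma=1/H$, the sum over the stages is $\tO(\sqrt{H/n})$.

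\paragraph{Coarse scales.} At resolution $1/H$ there are still $\exp(\tO(H))$ utilities, and a union bound at each stage would cost a factor $H$ in samples. Instead, we subtract a multiple of the variance from the error of each stage, add up the stages, and take the union bound only once. The subtracted variances are recovered by applying a slightly concave or convex map to the value function.

These two steps give the following result.

\begin{thr}\label{thr:uniform}
Consider an MDP whose reward $r$ has a $d$-grid. Let $\kappa\in(0,1/8]$ and $\delta\in(0,1)$ be arbitrary, and let $\hp$ be built from
\[
n\ge\frac{H}{\kappa^2}\log\frac{8SAHd}{\delta}
\]
draws at each $(s,a,h)$. With probability at least $1-\delta$, for all nondecreasing $U:[0,H]\to[0,H]$,
\[
J^*(U;\hp,r)-15H\kappa\;\le\;J^{\widehat\pi_U}(U;p,r)\;\le\;J^*(U;p,r)\;\le\;J^*(U;\hp,r)+15H\kappa .
\]
\end{thr}

In words, $O(SAH^4\epsilon^{-2}\log(8SAHd/\delta))$ calls yield $\epsilon$-accurate values and $\epsilon$-optimal policies for every risk attitude. This includes a utility that is itself learned from the same samples.

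\subsection{Classification}\label{sec:class}

Let $\widetilde U$ be the piecewise-linear interpolant of $U$ on $\cY_{H+1}$, and let $G^i_1,\dots,G^i_{\tau^E}$ be the returns, under $r^i$, of the trajectories in $\cD^{E,i}$. In our notation, \caty{} accepts $U$ when $\widehat\cC(U)\le\Delta$, where
\begin{equation}\label{eq:chat}
\widehat\cC(U)=\sum_{i\in[N]}\Big(J^*(U;\hp^i,\overline r^i)-\frac1{\tau^E}\sum_{j\in[\tau^E]}\widetilde U(G^i_j)\Big).
\end{equation}

\begin{thr}\label{thr:class}
There is an absolute constant $c$ such that, if
\begin{equation}\label{eq:samples}
\tau^E\ge c\,\frac{NH^2}{\epsilon^2}\log\frac2\delta
\qquad\text{and}\qquad
\tau\ge c\,\frac{N^2SAH^4}{\epsilon^2}\Lambda,
\end{equation}
then $\sup_{U\in\uU_L}|\widehat\cC(U)-\cC(U)|\le\epsilon$ with probability at least $1-\delta$. In particular, \caty{}, run with the $\epsilon_0$ of \eqref{eq:params}, is $(\epsilon,\delta)$-correct for classification.
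\end{thr}

Up to logarithms, this saves a factor $SH$ in transition samples and a factor $N^3H^2L^2/\epsilon^2$ in demonstrations.

\begin{remark}\label{rem:nolip}
The Lipschitz assumption can be dropped. If we neither round the rewards nor interpolate $U$, the conclusion holds on all of $\uU$, with $\Lambda$ replaced by $H\log(2SA)+\log(N/\delta)$. Planning may then take exponential time.
\end{remark}

For a utility fixed in advance, a further factor $N$ can be saved. We estimate all environments coarsely and refine only random subsets of them, as in multilevel Monte Carlo \citep{giles2008}.

\begin{prop}\label{prop:single}
Fix $U\in\uU_L$, and let $\tau^E$ satisfy \eqref{eq:samples}. There is a polynomial-time estimator of $\cC(U)$ that makes $\tO(N^2SAH^4/\epsilon^2)$ calls \emph{in total} over the $N$ environments and has error at most $\epsilon$ with probability at least $1-\delta$.
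\end{prop}

\subsection{Extraction}\label{sec:extract}

\paragraph{A polynomial-time method.} By Theorem~\ref{thr:class}, it suffices to approximately minimize the convex function $\widehat\cC$. \tractor{} takes $O(N^4H^4L^2/\epsilon^4)$ Euclidean gradient steps on the values of the utility. We take multiplicative steps on its \emph{increments}, in the spirit of \citet{syed2007}. Let
\[
\Theta=\Big\{\theta\in\big[0,\tfrac{L}{d-1}\big]^{d-1}:\ \textstyle\sum_j\theta_j=1\Big\},
\]
and let $U_\theta\in\uU_L$ be piecewise linear with $U_\theta(j\epsilon_0)=H(\theta_1+\dots+\theta_j)$.

\begin{prop}\label{prop:md}
Under \eqref{eq:samples}, with a larger $c$, entropic mirror descent on $\theta\mapsto\widehat\cC(U_\theta)$ over $\Theta$ is $(\epsilon,\delta)$-correct for extraction after
$T=\lceil8N^2H^2\log(2L)/\epsilon^2\rceil$ iterations, with the parameters given in Appendix~\ref{apx:md}. Each iteration takes polynomial time.
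\end{prop}

\paragraph{A method with a fast rate.} Estimator \eqref{eq:chat} uses only the returns of the demonstrations. However, each demonstrated \emph{action} is optimal for $U^E$, and this information carries no sampling noise. For $w:\cY_{H+1}\to[0,1]$ and a trajectory $\omega$ of environment $i$, define the \emph{cumulative gap}
\begin{equation}\label{eq:gap}
\ell^i(w;\omega)=\sum_{h\in[H]}\Big(\hV^w_h(s_h,y_h)-\hQ^w_h(s_h,y_h,a_h)\Big)\ge0,
\end{equation}
computed with $\hp^i$ and $\overline r^i$. Let $\lambda=8+16\log(1/\kappa)$ and $t_k=\lambda2^{-k}$, and let $K$ be the largest integer with $t_K\ge16\kappa$. For $u=U/H$, write $u_k=2^{-k}\lfloor2^ku\rfloor$. Our estimator is
\begin{equation}\label{eq:fast}
\widehat U\in\operatorname*{arg\,min}_{U\in\uU_L}\widehat R(U),\qquad
\widehat R(U)=\frac1{\tau^E}\sum_{k=0}^Kt_k\sum_{i\in[N]}\sum_{\omega\in\cD^{E,i}}\ind{\ell^i(u_k;\omega)>t_k}.
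\end{equation}
Thus, at each resolution, we round the utility and count the demonstrations whose gap is too large to be explained by the rounding. The objective depends only on $u_K$, so the minimum is attained and can be found by a finite search.

\begin{thr}\label{thr:fast}
There is an absolute constant $c$ such that \eqref{eq:fast} is $(\epsilon,\delta)$-correct for extraction if
\[
\tau^E\ge c\,\frac{H}{\epsilon}\Lambda^3
\qquad\text{and}\qquad
\tau\ge c\,\frac{N^2SAH^4}{\epsilon^2}\Lambda .
\]
\end{thr}

Intuitively, level $k$ has entropy $\tO(2^k)$ and weight $\tO(2^{-k})$, so each level contributes $\tO(1/\tau^E)$ to the normalized error. The objective is not convex, and we do not know how to minimize it in polynomial time.

\section{Lower Bounds}\label{sec:lower}

In this section, an algorithm may distribute its calls and its demonstrations adaptively over the environments. We only assume that it never makes more than $\tau_{\rm tot}$ calls and never uses more than $\tau^E_{\rm tot}$ demonstrations in total.

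\begin{thr}\label{thr:lower}
Let $N\ge1$, $S\ge8$, $A\ge2$, $L\ge2$, $\epsilon\le10^{-5}$ and $H\ge8h_0$, where $h_0=1+\lceil\log_AS\rceil$. There is an absolute constant $c>0$ for which the following statements hold, even if the experts are deterministic and $U^E\in\fU_2$.
\begin{enumerate}
\item[(a)] Every algorithm that is $(\epsilon,1/10)$-correct for classification or for extraction has
\[
\tau_{\rm tot}\ge c\,\frac{N^3SAH^4}{h_0^2\,\epsilon^2},
\]
even if it knows the expert's policies and has unlimited demonstrations.
\item[(b)] Every algorithm that is $(\epsilon,1/10)$-correct for extraction has $\tau^E_{\rm tot}\ge cNH/\epsilon$, even if it knows the transitions.
\item[(c)] If $2^{H/2}\ge NH^2/\epsilon^2$, every algorithm that is $(\epsilon,1/10)$-correct for classification has $\tau^E_{\rm tot}\ge cN^2H^2/\epsilon^2$, even if it knows the transitions. The extra condition is not needed if experts may randomize.
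\end{enumerate}
\end{thr}

Dividing by $N$ gives the entries of Table~\ref{tab:rates}. So, in these ranges, Theorems~\ref{thr:class} and~\ref{thr:fast} are optimal in $N,S,A,H$ and $\epsilon$ up to logarithms.

The idea behind (a) is to hide $\Theta(NH/h_0)$ independent signs in the dynamics and to tie each sign to the value of the utility at its own return. Any nearly compatible utility must then reveal most of the signs. Together with Proposition~\ref{prop:single}, this shows that classifying all utilities needs at least about $N$ times as many calls as classifying one. Parts (b) and (c), with Theorem~\ref{thr:fast}, show that extraction needs fewer demonstrations than classification.

\section{Related Work}\label{sec:related}

\paragraph{Utility learning and imitation.} The model, the two tasks and estimator \eqref{eq:chat} are due to \citet{lazzati2025a}. \citet{lazzati2025b} later showed that $O(H^2\log(1/\delta)/\epsilon^2)$ demonstrations suffice to match the expert's return distribution in a single known environment. The demonstration bound of Theorem~\ref{thr:class} is the analogue for $N$ environments. It follows from a standard inequality of the type of \citet{dkw1956}, and we claim no novelty for that technique. Rates of order $1/\tau^E$ are known for tabular imitation learning, where they grow with $S$ \citep{rajaraman2020}, and for entropy-regularized IRL with parametric rewards \citep{schlaginhaufen2026}. Theorem~\ref{thr:fast} concerns a nonparametric class and an unregularized expert. Its loss relaxes the optimality constraints of \citet{ng2000}, and counting errors at a given margin is familiar from scale-sensitive learning theory \citep{bartlett1998}.

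\paragraph{Planning for many objectives.} The use of the total variance with a generative model goes back to \citet{azar2013}. \citet{wu2023} analyze a single utility. The closest result to Theorem~\ref{thr:uniform} that we know is by \citet{chavez2026}. They obtain $\tO(SAH^4L^2d_\Theta/\epsilon^2)$ for risk measures defined by a $d_\Theta$-parameter family of $L$-Lipschitz functions of the return. Our family is infinite-dimensional, and our bound has no such factor. For families of rewards, known bounds carry a factor $\min\{m,S\}$ for $m$ linear objectives \citep{wu2021}, and a factor $\min\{\log M,S\}$ is necessary for $M$ arbitrary rewards \citep{chen2026}. Subtracting a variance term from an empirical process is the offset technique of \citet{liang2015}. The trees and absorbing states in our hard instances are standard \citep{domingues2021}.

\section{Conclusion}\label{sec:conclusion}

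We characterized, up to logarithmic factors, how many demonstrations and transition samples are needed to classify all utilities and to extract a compatible one. Three questions remain open. We do not know whether $\tO(H/\epsilon)$ demonstrations suffice for extraction in polynomial time. We have no matching lower bound on the calls needed for a single utility. Finally, we do not know whether the extra factor $H$ in Remark~\ref{rem:nolip} is necessary.

\begin{thebibliography}{99}
\small
\bibitem[Azar et~al.(2013)]{azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bartlett and Long(1998)]{bartlett1998} P.~L. Bartlett and P.~M. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. \emph{Journal of Computer and System Sciences}, 56, 1998.
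\bibitem[B\"auerle and Rieder(2014)]{bauerle2014} N.~B\"auerle and U.~Rieder. More risk-sensitive Markov decision processes. \emph{Mathematics of Operations Research}, 39, 2014.
\bibitem[Beck and Teboulle(2003)]{beck2003} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31, 2003.
\bibitem[Ch\'avez and Li(2026)]{chavez2026} C.~Ch\'avez and Y.~Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.
\bibitem[Chen and Zhang(2026)]{chen2026} Z.~Chen and Z.~Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem[Domingues et~al.(2021)]{domingues2021} O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{ALT}, 2021.
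\bibitem[Dudley(1967)]{dudley1967} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1, 1967.
\bibitem[Dvoretzky et~al.(1956)]{dkw1956} A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics}, 27, 1956.
\bibitem[Giles(2008)]{giles2008} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. In \emph{ICML}, 2020.
\bibitem[Lazzati and Metelli(2025a)]{lazzati2025a} F.~Lazzati and A.~M. Metelli. Learning utilities from demonstrations in Markov decision processes. In \emph{ICML}, 2025. arXiv:2409.17355.
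\bibitem[Lazzati and Metelli(2025b)]{lazzati2025b} F.~Lazzati and A.~M. Metelli. Imitation learning as return distribution matching. arXiv:2509.12026, 2025.
\bibitem[Liang et~al.(2015)]{liang2015} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Metelli et~al.(2023)]{metelli2023} A.~M. Metelli, F.~Lazzati, and M.~Restelli. Towards theoretical understanding of inverse reinforcement learning. In \emph{ICML}, 2023.
\bibitem[Ng and Russell(2000)]{ng2000} A.~Y. Ng and S.~Russell. Algorithms for inverse reinforcement learning. In \emph{ICML}, 2000.
\bibitem[Rajaraman et~al.(2020)]{rajaraman2020} N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran. Toward the fundamental limits of imitation learning. In \emph{NeurIPS}, 2020.
\bibitem[Schlaginhaufen and Kamgarpour(2026)]{schlaginhaufen2026} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
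\bibitem[Syed and Schapire(2007)]{syed2007} U.~Syed and R.~E. Schapire. A game-theoretic approach to apprenticeship learning. In \emph{NeurIPS}, 2007.
\bibitem[Wu et~al.(2021)]{wu2021} J.~Wu, V.~Braverman, and L.~F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In \emph{NeurIPS}, 2021.
\bibitem[Wu and Xu(2023)]{wu2023} Z.~Wu and R.~Xu. Risk-sensitive Markov decision process and learning under general utility functions. arXiv preprint, 2023.
\end{thebibliography}

\appendix

\section{Additional Notation}\label{apx:notation}

Fix an MDP, a $d$-grid for its reward $r$, and an empirical model $\hp$.

\paragraph{Transition operators.} At stage $h$ there are at most $M=SAd$ triples $z=(s,y,a)\in\cS\times\cY_h\times\cA$. For $f:\cS\times\cY_{h+1}\to\mathbb R$, let $P_hf(z)$ and $\Var_hf(z)$ be the mean and the variance of $f(s',y+r_h(s,a))$ when $s'\sim p_h(\cdot|s,a)$. Let $\hP_hf(z)$ be the mean under $\hp_h$. Thus $\hQ^u_h=\hP_h\hV^u_{h+1}$. For fixed $u$, the function $\hV^u_{h+1}$ depends only on the draws of stages after $h$, so it is independent of $\hp_h$.

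\paragraph{Rounded utilities.} Let $\cW$ be the set of nondecreasing functions $\cY_{H+1}\to[0,1]$. Backward induction in \eqref{eq:dp} shows that
\begin{equation}\label{eq:nonexp}
0\le u-w\le\gamma\quad\Longrightarrow\quad0\le\hV^u_h-\hV^w_h\le\gamma\quad\text{for all }h.
\end{equation}
For $u\in\cW$, put $u_{-1}=0$ and $u_k=2^{-k}\lfloor2^ku\rfloor$ for $k\ge0$. For $k\ge0$ we have $(u_k)_{k-1}=u_{k-1}$, and both $u_k-u_{k-1}$ and $u-u_k$ take values in $[0,2^{-k}]$. Let $\cW_k=\{u_k:u\in\cW\}$. A function $w\in\cW_k$ is determined by the $2^k$ upper sets $\{w\ge j2^{-k}\}$, $j\in[2^k]$. Hence
\begin{equation}\label{eq:count}
|\cW_k|\le(d+1)^{2^k}.
\end{equation}

\paragraph{Deviations and gaps.} For $u,w\in\cW$, define
\begin{align*}
\rho(u,w)&=\sum_{h\in[H]}\max_z\big|(\hP_h-P_h)(\hV^u_{h+1}-\hV^w_{h+1})(z)\big|,\\
D_h(u)&=\max_z\Big\{\big|(\hP_h-P_h)\hV^u_{h+1}(z)\big|-\kappa\,\Var_h\hV^u_{h+1}(z)\Big\}.
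\end{align*}
The function $\rho$ satisfies the triangle inequality. Along a trajectory, write $z_h=(s_h,y_h,a_h)$, $g^u_h=\hV^u_h(s_h,y_h)-\hQ^u_h(z_h)\ge0$ and $\ell(u)=\sum_hg^u_h$. Let $\cF_h$ be generated by $(s_1,a_1,\dots,s_h,a_h)$. The symbols $\E^\pi$ and $\Prob^\pi$ refer to a fresh trajectory of $\pi$ under the \emph{true} transitions, with $\hp$ held fixed.

\section{Proofs for Section~\ref{sec:ul}}\label{apx:upper}

\subsection{Analysis of the Empirical Model}\label{apx:uniform}

Here $\kappa\in(0,1/8]$ is arbitrary, $\iota=\log(8MH/\delta)$, and $n\ge H\iota/\kappa^2$. Note that $d+1\le e^\iota$. Let $\cE$ be the intersection of the events of Lemmas~\ref{lem:fine} and~\ref{lem:coarse} below, so that $\Prob(\cE)\ge1-\delta$.

\begin{proof}[Proof of Theorem~\ref{thr:uniform}]
On $\cE$, apply Lemma~\ref{lem:sandwich} to $u=U/H$. Since $\ell(u)\ge0$, its first inequality gives $J^\pi(U;p,r)\le J^*(U;\hp,r)+15H\kappa$ for every $\pi$. Under $\widehat\pi_U$ we have $\ell(u)=0$, so its second inequality gives $J^{\widehat\pi_U}(U;p,r)\ge J^*(U;\hp,r)-15H\kappa$.
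\end{proof}

\begin{lemma}\label{lem:fine}
With probability at least $1-\delta/2$, for all $u\in\cW$ and $k\ge0$,
\[
\rho(u_k,u_{k-1})\le\kappa\sqrt{H2^{-k}}\qquad\text{and}\qquad\rho(u,u_k)\le\tfrac52\kappa\sqrt{H2^{-k}}.
\]
\end{lemma}
\begin{proof}
Fix $k$, $w\in\cW_k$, $h$ and $z$, and condition on the draws of stages after $h$. By \eqref{eq:nonexp}, $f=\hV^w_{h+1}-\hV^{w_{k-1}}_{h+1}$ is then a fixed function with values in $[0,2^{-k}]$. Hoeffding's inequality gives
\[
\Prob\Big(|(\hP_h-P_h)f(z)|>\sqrt{2^{-k}\iota/n}\Big)\le2e^{-2^{k+1}\iota}.
\]
By \eqref{eq:count}, the union of these events over $k,w,h,z$ has probability at most
\[
\sum_{k\ge0}2MH(d+1)^{2^k}e^{-2^{k+1}\iota}\le\sum_{k\ge0}2MHe^{-2^k\iota}\le\sum_{k\ge0}(\delta/4)^{2^k}\le\delta/2 .
\]
Outside this union, $\rho(u_k,u_{k-1})\le H\sqrt{2^{-k}\iota/n}\le\kappa\sqrt{H2^{-k}}$ for all $u$ and $k$. Moreover, $\rho(u,u_j)\le H2^{-j}\to0$, so $\rho(u,u_k)\le\sum_{j>k}\rho(u_j,u_{j-1})$. The second claim follows from $\sum_{j>k}2^{-j/2}=2^{-k/2}/(\sqrt2-1)$.
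\end{proof}

\begin{lemma}\label{lem:coarse}
Let $k_0$ be the integer with $H\le2^{k_0}<2H$. With probability at least $1-\delta/2$, we have $\sum_hD_h(w)\le3\kappa$ for all $w\in\cW_{k_0}$.
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, every $[0,1]$-valued random variable $X$ satisfies $\E e^{\pm\kappa(X-\E X)}\le e^{\kappa^2\operatorname{Var}X}$. Fix $w$ and condition on the draws of stages after $h$. For each $z$ and each sign, the independence of the $n$ draws gives
\[
\E\Big[\exp\Big(n\kappa\big(\pm(\hP_h-P_h)\hV^w_{h+1}(z)-\kappa\Var_h\hV^w_{h+1}(z)\big)\Big)\,\Big|\,\text{stages after }h\Big]\le1 .
\]
Summing over $z$ and the two signs, the conditional expectation of $e^{n\kappa D_h(w)}$ is at most $2M$. The variables $D_{h'}(w)$ with $h'>h$ are functions of the draws we conditioned on. Integrating out stages $1,2,\dots,H$ in this order therefore yields
\[
\E\exp\Big(n\kappa\sum_hD_h(w)\Big)\le(2M)^H .
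\]
By Markov's inequality, \eqref{eq:count} and $n\kappa^2\ge H\iota$, the claim fails with probability at most
\[
(d+1)^{2H}(2M)^He^{-3H\iota}\le(2Me^{-\iota})^H\le\delta/4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sandwich}
On $\cE$, for all $u\in\cW$ and all policies $\pi$,
\[
\tfrac12\E^\pi[\ell(u)]-15\kappa\;\le\;\hV^u_1(s_0,0)-\E^\pi[u(G)]\;\le\;2\E^\pi[\ell(u)]+15\kappa .
\]
\end{lemma}
\begin{proof}
Let $w=u_{k_0}$. By \eqref{eq:nonexp}, under any distribution the standard deviations of $\hV^u_{h+1}$ and $\hV^w_{h+1}$ differ by at most $1/H$. Each is at most $1/2$, so the variances also differ by at most $1/H$. Lemmas~\ref{lem:fine} and~\ref{lem:coarse} now give
\begin{equation}\label{eq:sumD}
\sum_hD_h(u)\le\sum_hD_h(w)+\rho(u,w)+\kappa\le3\kappa+\tfrac52\kappa+\kappa=\tfrac{13}2\kappa .
\end{equation}
Define $\phi_\pm(v)=v\pm2\kappa v^2$. As $\kappa\le1/8$, both functions have derivative in $[1/2,2]$ on $[0,1]$. With $f=\hV^u_{h+1}$,
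\begin{align*}
\E^\pi\big[\phi_-(f(s_{h+1},y_{h+1}))\,\big|\,\cF_h\big]
&=\phi_-(P_hf(z_h))-2\kappa\Var_hf(z_h)\\
&\overset{(1)}{\le}\phi_-(\hQ^u_h(z_h))+2D_h(u)\\
&\overset{(2)}{\le}\phi_-(\hV^u_h(s_h,y_h))-\tfrac12g^u_h+2D_h(u).
\end{align*}
Step (1) uses $\hQ^u_h=\hP_hf$, the bound $|\phi_-'|\le2$, and the definition of $D_h$. Step (2) uses $\phi_-'\ge1/2$. In the same way, using $0\le\phi_+'\le2$,
\begin{align*}
\E^\pi\big[\phi_+(f(s_{h+1},y_{h+1}))\,\big|\,\cF_h\big]
&=\phi_+(P_hf(z_h))+2\kappa\Var_hf(z_h)\\
&\ge\phi_+(\hV^u_h(s_h,y_h))-2g^u_h-2D_h(u).
\end{align*}
Take expectations, sum over $h$, and apply \eqref{eq:sumD}:
\begin{align*}
\E^\pi[\phi_-(u(G))]&\le\phi_-(\hV^u_1(s_0,0))-\tfrac12\E^\pi[\ell(u)]+13\kappa,\\
\E^\pi[\phi_+(u(G))]&\ge\phi_+(\hV^u_1(s_0,0))-2\E^\pi[\ell(u)]-13\kappa .
\end{align*}
The lemma follows because $v-2\kappa\le\phi_-(v)\le v\le\phi_+(v)\le v+2\kappa$ on $[0,1]$.
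\end{proof}

\subsection{Analysis of Classification}\label{apx:class}

From now on, the parameters are those of \eqref{eq:params}. Let $\cE^i$ be the event $\cE$ for environment $i$, with reward $\overline r^i$ and confidence parameter $\delta/(2N)$. The bound on $\tau$ in \eqref{eq:samples} ensures that $n\ge H\kappa^{-2}\log(16NSAHd/\delta)$. So $\bigcap_i\cE^i$ has probability at least $1-\delta/2$.

\begin{proof}[Proof of Theorem~\ref{thr:class}]
On $\bigcap_i\cE^i$, Theorem~\ref{thr:uniform} and \eqref{eq:round} give $|J^*(U;\hp^i,\overline r^i)-J^*(U;p^i,r^i)|\le16H\kappa$ for all $i$ and all $U\in\uU_L$. Also, $\|\widetilde U-U\|_\infty\le L\epsilon_0\le\kappa$. With Lemma~\ref{lem:expert} below, we find that with probability at least $1-\delta$,
\[
\sup_{U\in\uU_L}|\widehat\cC(U)-\cC(U)|\le17NH\kappa+H\Big(4+\sqrt{\tfrac12\log\tfrac2\delta}\Big)\sqrt{\frac N{\tau^E}} .
\]
Each of the two terms is at most $\epsilon/2$ when $c$ is large enough.
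\end{proof}

For Remark~\ref{rem:nolip}, let $\cY_h$ be the set of all sums $\sum_{j<h}r^i_j(s_j,a_j)$. This is an $(SA)^H$-grid for $r^i$. The same proof applies, because it used the Lipschitz property only for rounding and interpolation.

\begin{lemma}\label{lem:expert}
With probability at least $1-\delta/2$, for all $U\in\uU$,
\[
\Big|\sum_{i\in[N]}\Big(\frac1{\tau^E}\sum_jU(G^i_j)-J^{\pi^{E,i}}(U;p^i,r^i)\Big)\Big|\le H\Big(4+\sqrt{\tfrac12\log\tfrac2\delta}\Big)\sqrt{\frac N{\tau^E}} .
\]
\end{lemma}
\begin{proof}
Let $Z=\sup_t|\sum_{i,j}(\ind{G^i_j>t}-\Prob(G^i_j>t))|$. We have $U(G)=\int_0^H\ind{G>t}\,dU(t)$, and $dU$ is a nonnegative measure of mass $H$. So the left-hand side is at most $HZ/\tau^E$.

The $N\tau^E$ returns are independent. By symmetrization, $\E Z\le2\E\sup_t|\sum_{i,j}\sigma_{ij}\ind{G^i_j>t}|$ for independent uniform signs $\sigma_{ij}$. Condition on the returns and sort them. The supremum is then at most the largest absolute partial sum of $N\tau^E$ signs, whose mean is at most $2\sqrt{N\tau^E}$ by Doob's $L^2$ inequality. Finally, changing one return changes $Z$ by at most $1$. McDiarmid's inequality gives $Z\le\E Z+\sqrt{N\tau^E\log(2/\delta)/2}$ with probability at least $1-\delta/2$.
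\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $j_\star=\lceil\log_2N\rceil$. For $0\le j\le j_\star$, set
\[
\kappa_j=\frac{2^{-j/2}\,\epsilon}{300H\sqrt{N(j_\star+1)\log(8/\delta)}},\qquad
n_j=2^j\Big\lceil\frac H{\kappa_0^2}\log\frac{32N(j_\star+1)SAHd}{\delta}\Big\rceil,\qquad
N_j=\lceil2^{-j}N\rceil .
\]
Let $X_{i,j}$ be the value $J^*(U;\hp^i,\overline r^i)$ for a model built from $n_j$ draws at each $(s,a,h)$. For the analysis, imagine that all these draws are made in advance; the algorithm requests only those it needs. By Theorem~\ref{thr:uniform}, with probability at least $1-\delta/4$,
\[
|X_{i,j}-J^*(U;p^i,\overline r^i)|\le e_j:=15H\kappa_j\qquad\text{for all }i,j.
\]
Condition on draws for which this holds. Pick independent uniform indices $I_{j,t}\in[N]$, and let
\[
X=\sum_{i\in[N]}X_{i,0}+\sum_{j=1}^{j_\star}\frac N{N_j}\sum_{t\in[N_j]}\big(X_{I_{j,t},j}-X_{I_{j,t},j-1}\big).
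\]
Its conditional mean is $\sum_iX_{i,j_\star}$, which is within $Ne_{j_\star}\le\sqrt Ne_0$ of $\sum_iJ^*(U;p^i,\overline r^i)$. The term indexed by $(j,t)$ has absolute value at most $\frac52Ne_j/N_j$, and the squares of these bounds sum to at most $\frac{25}4j_\star Ne_0^2$. By Hoeffding's inequality, with probability at least $1-\delta/4$,
\[
\Big|X-\sum_iJ^*(U;p^i,\overline r^i)\Big|\le\sqrt Ne_0+e_0\sqrt{\tfrac{25}2j_\star N\log\tfrac8\delta}\le\frac\epsilon4 .
\]
Use $X$ in place of $\sum_iJ^*(U;\hp^i,\overline r^i)$ in \eqref{eq:chat}. Rounding and interpolation add at most $2NH\kappa$ to the error, and by Lemma~\ref{lem:expert} the demonstrations add at most $\epsilon/2$. Since $2^jN_j\le3N$, the number of calls is at most $SAH\cdot Nn_0(1+5j_\star)=\tO(N^2SAH^4/\epsilon^2)$.
\end{proof}

\subsection{Analysis of Mirror Descent}\label{apx:md}

We use the standard guarantee for entropic mirror descent \citep{beck2003}. Let $\Phi$ be convex on a closed convex subset $\Theta$ of the simplex. Start from $\theta^0\in\Theta$ with positive entries, and let $\theta^{t+1}$ minimize $\alpha\langle\nabla^t,\theta\rangle+\KL(\theta\|\theta^t)$ over $\Theta$, where $\nabla^t$ is a subgradient at $\theta^t$ with $\|\nabla^t\|_\infty\le\Gamma$. Then $\overline\theta=\frac1T\sum_{t<T}\theta^t$ satisfies
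\begin{equation}\label{eq:md}
\Phi(\overline\theta)-\Phi(\theta)\le\frac{\KL(\theta\|\theta^0)}{\alpha T}+\frac{\alpha\Gamma^2}2\qquad\text{for all }\theta\in\Theta .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:md}]
Build $\widehat\cC$ with $\epsilon/4$ in place of $\epsilon$, and work on the event of Theorem~\ref{thr:class}. The function $\Phi(\theta)=\widehat\cC(U_\theta)$ is a maximum of linear functions of $\theta$. One subgradient has entries
\[
\nabla_j=H\sum_{i\in[N]}\Big(\widehat\eta^i_\theta([j\epsilon_0,H])-\widehat\eta^{E,i}([j\epsilon_0,H])\Big).
\]
Here $\widehat\eta^i_\theta$ is the return distribution of $\widehat\pi_{U_\theta}$ under $(\hp^i,\overline r^i)$. The distribution $\widehat\eta^{E,i}$ is the empirical one, with each return split linearly between its two neighbors on the grid. Thus we may take $\Gamma=NH$. One backward and one forward pass compute each $\widehat\eta^i_\theta$ exactly. The update is $\theta^{t+1}_j=\min\{L/(d-1),\,\nu\theta^t_je^{-\alpha\nabla^t_j}\}$, where the normalizer $\nu$ is found by sorting.

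Take $\theta^0$ uniform, so that $\KL(\theta\|\theta^0)\le\log L$ on $\Theta$, and take $\alpha=\epsilon/(2N^2H^2)$. The right-hand side of \eqref{eq:md} is then at most $\epsilon/2$. Some $\theta^E\in\Theta$ satisfies $U_{\theta^E}=U^E$ on the grid, and $\widehat\cC$ depends only on grid values. Hence $\Phi(\theta^E)=\widehat\cC(U^E)\le\epsilon/4$. We conclude that $\cC(U_{\overline\theta})\le\Phi(\overline\theta)+\epsilon/4\le\epsilon$.
\end{proof}

\subsection{Analysis of the Fast Rate}\label{apx:fast}

\begin{proof}[Proof of Theorem~\ref{thr:fast}]
Condition on transition samples for which $\bigcap_i\cE^i$ holds. The demonstrations are independent of these samples. Write $\E_i$ and $\Prob_i$ for a fresh trajectory of $\pi^{E,i}$, with $\ell=\ell^i$ as in \eqref{eq:gap}. For $u=U/H$, let
\[
R(U)=\sum_{k=0}^Kt_k\sum_{i\in[N]}\Prob_i(\ell(u_k)>t_k).
\]
Our choices give $16\kappa\le t_K<32\kappa$, $2^{-K}\le\kappa$, $\lambda\kappa\le1$ and $H\kappa\le4/5$. Since $\sqrt{H2^{-k}}\le(1+H2^{-k})/2$, Lemma~\ref{lem:fine} implies that in every environment
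\begin{equation}\label{eq:beta}
\max\{\rho(u_k,u_{k-1}),\,\rho(u,u_k)\}\le2\kappa+2^{-k}\qquad\text{for all }u\in\cW,\ k\ge0 .
\end{equation}

\emph{Step 1: $R$ bounds $\cC$.} Fix $U\in\uU_L$. For $0\le k\le K$, apply Lemma~\ref{lem:compare}(i) below to the pair $(u_k,u_{k-1})$, with $\gamma=2^{-k}$, $\beta=2\kappa+2^{-k}$, $t=t_k$ and $t'=t_{k-1}=2t_k$. As $\gamma+\beta\le t_k$, we obtain
\[
\E_i(\ell(u_k)-t_k)_+\le\E_i(\ell(u_{k-1})-t_{k-1})_++3t_k\Prob_i(\ell(u_k)>t_k).
\]
Since $\ell(u_{-1})=0$, summing over $k$ and $i$ gives $\sum_i\E_i[\ell(u_K)]\le Nt_K+3R(U)$.

Now use Lemma~\ref{lem:sandwich} for $u_K$: its first inequality for an optimal policy, and its second for $\pi^{E,i}$. It shows that the expert's suboptimality for $u_K$ and $\overline r^i$ is at most $2\E_i[\ell(u_K)]+30\kappa$. Replacing $u_K$ with $u$ adds at most $2^{-K}\le\kappa$. By \eqref{eq:round}, replacing $\overline r^i$ with $r^i$ adds at most $\kappa$. Therefore
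\begin{equation}\label{eq:step1}
\cC(U)/H\le6R(U)+96N\kappa .
\end{equation}

\emph{Step 2: $R(U^E)$ is small.} Let $u=U^E/H$. By \eqref{eq:round}, the expert is $\kappa$-optimal for $u$ and $\overline r^i$. By Theorem~\ref{thr:uniform}, $\hV^u_1(s_0,0)$ exceeds the optimal value for $u$ and $\overline r^i$ by at most $15\kappa$. The first inequality of Lemma~\ref{lem:sandwich} thus gives $\E_i[\ell(u)]\le2(16\kappa+15\kappa)=62\kappa$.

For $0\le k\le K$, apply Lemma~\ref{lem:compare}(ii) to $(u,u_k)$, with $\gamma=2^{-k}$, $\beta=2\kappa+2^{-k}$ and $x=2\log(1/\kappa)$. Here $2\beta+2\gamma x=4\kappa+t_k/4\le t_k/2$, so
\[
\Prob_i(\ell(u_k)>t_k)\le\Prob_i(\ell(u)>t_k/4)+2\kappa^2 .
\]
The $t_k$ form a geometric sequence, so $\sum_kt_k\ind{\ell(u)>t_k/4}\le8\ell(u)$ and $\sum_kt_k\le2\lambda$. Hence
\begin{equation}\label{eq:step2}
R(U^E)\le N(496\kappa+4\lambda\kappa^2)\le500N\kappa .
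\end{equation}

\emph{Step 3: $\widehat R$ and $R$ are comparable.} Let $X$ be a sum of independent indicators with mean $\mu$. Then $\E e^X\le e^{2\mu}$ and $\E e^{-X}\le e^{-\mu/2}$. So, with probability at least $1-2e^{-x}$, both $X\le2\mu+x$ and $\mu\le2X+2x$.

For each $k\le K$ and $w\in\cW_k$, apply this to $X=\sum_i\sum_{\omega\in\cD^{E,i}}\ind{\ell^i(w;\omega)>t_k}$, with $x=2^k\iota'$ and $\iota'=\log(4(K+1)(d+1)/\delta)$. By \eqref{eq:count}, all these inequalities hold together with probability at least $1-\delta/2$. Multiply them by $t_k/\tau^E$ and sum over $k$. With $\xi=(K+1)\lambda\iota'/\tau^E$, we get
\[
\widehat R(U)\le2R(U)+\xi\qquad\text{and}\qquad R(U)\le2\widehat R(U)+2\xi\qquad\text{for all }U\in\uU_L .
\]
Since $\widehat R(\widehat U)\le\widehat R(U^E)$, it follows that $R(\widehat U)\le4R(U^E)+4\xi$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
\cC(\widehat U)\le12096\,NH\kappa+24H\xi .
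\]
The first term is less than $\epsilon/2$. Each of $K+1$, $\lambda$ and $\iota'$ is $O(\Lambda)$, so the second term is at most $\epsilon/2$ when $\tau^E\ge cH\Lambda^3/\epsilon$.
\end{proof}

On a single trajectory, changing the utility by $\gamma$ can change each of the $H$ gaps by $\gamma$. The next lemma shows that, in distribution, these changes do not accumulate.

\begin{lemma}\label{lem:compare}
Let $u,w\in\cW$ and $\gamma>0$ satisfy $0\le u-w\le\gamma$ and $\rho(u,w)\le\beta$. For every policy $\pi$ and all $t,t',x\ge0$:
\begin{enumerate}
\item[(i)] $\E^\pi(\ell(u)-t)_+\le\E^\pi(\ell(w)-t')_++(t'+\gamma+\beta)\,\Prob^\pi(\ell(u)>t)$;
\item[(ii)] $\Prob^\pi\big(\ell(w)>2\ell(u)+2\beta+2\gamma x\big)\le2e^{-x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_h=(\hV^u_h-\hV^w_h)(s_h,y_h)$, which lies in $[0,\gamma]$ by \eqref{eq:nonexp}. Let $e_h=(P_h-\hP_h)(\hV^u_{h+1}-\hV^w_{h+1})(z_h)$, so that $\sum_h|e_h|\le\beta$ on every trajectory. The variables $f_h,e_h,g^u_h,g^w_h$ are $\cF_h$-measurable, and
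\begin{equation}\label{eq:drift}
\E^\pi[f_{h+1}|\cF_h]=\hQ^u_h(z_h)-\hQ^w_h(z_h)+e_h=f_h-g^u_h+g^w_h+e_h .
\end{equation}

(i) Let $E_h\in\cF_h$ be the event that $h$ is the first stage with $g^u_1+\dots+g^u_h>t$. These events partition $\{\ell(u)>t\}$. On $E_h$ we have $(\ell(u)-t)_+\le\sum_{j\ge h}g^u_j$. Summing \eqref{eq:drift} over the stages from $h$ on,
\begin{align*}
\E^\pi\Big[\sum_{j\ge h}g^u_j\,\Big|\,\cF_h\Big]
&=\E^\pi\Big[f_h-f_{H+1}+\sum_{j\ge h}(g^w_j+e_j)\,\Big|\,\cF_h\Big]\\
&\le\gamma+\beta+t'+\E^\pi\big[(\ell(w)-t')_+\,\big|\,\cF_h\big].
\end{align*}
Multiply by the indicator of $E_h$, take expectations, and sum over $h$.

(ii) Let $Y_h=2\gamma-f_h\in[\gamma,2\gamma]$. By \eqref{eq:drift},
\[
\E^\pi[Y_{h+1}|\cF_h]\le Y_h\Big(1+\frac{g^u_h+|e_h|}\gamma-\frac{g^w_h}{2\gamma}\Big)\le Y_h\exp\Big(-\frac{g^w_h-2g^u_h-2|e_h|}{2\gamma}\Big).
\]
So $Y_h\exp\big(\sum_{j<h}(g^w_j-2g^u_j-2|e_j|)/(2\gamma)\big)$ is a supermartingale. Since $Y_1\le2\gamma$ and $Y_{H+1}\ge\gamma$, we obtain $\E^\pi\exp\big((\ell(w)-2\ell(u)-2\beta)/(2\gamma)\big)\le2$. Markov's inequality concludes the proof.
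\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{apx:lower}

\subsection{Common Elements of the Hard Instances}

Let $H'=\lceil H/2\rceil$, and call the last $H'$ stages the \emph{final phase}. Four states are absorbing: $\sbad$, $\smid$, $\sgood$ and $\smax$. The other $S-4$ are \emph{working} states, and $s_0$ is one of them. State $\sgood$ pays $1$ at each stage of the final phase, and $\smax$ pays $1$ at every stage. Unspecified rewards are zero, and unspecified transitions are fixed arbitrarily.

In parts (a) and (b), we must exclude utilities that are nearly flat on $[0,H']$. For this purpose, at stage $1$, one action $a_{\rm out}$ pays $1$ and leads to $\smax$ with probability $1/8$ and to $\sbad$ otherwise. Its expected utility is $H/8+\frac78U(1)$. Since $H\ge16$, this is at most $H/4$ for $U\in\fU_2$. Our experts never play $a_{\rm out}$, and their returns never exceed $H'$. All the summands of $\cC$ are nonnegative, so for every $U\in\uU$,
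\begin{equation}\label{eq:pin}
\cC(U)\le1\quad\Longrightarrow\quad U(H')\ge H/8-1\ge H/16 .
\end{equation}

\subsection{Transition Samples}

\begin{proof}[Proof of Theorem~\ref{thr:lower}(a)]
We first treat extraction, for any $\epsilon\le2\cdot10^{-5}$. Set
\[
B=\Big\lfloor\frac H{4h_0}\Big\rfloor\ge\frac H{8h_0},\qquad q=\frac1{2B},\qquad
m=\Big\lfloor\frac{(S-4)A-1}2\Big\rfloor\ge\frac{SA}8,\qquad\zeta=\frac{640\,\epsilon}{NH}\le\frac1{48}.
\]

\emph{The instances.} At stage $1$, all actions other than $a_{\rm out}$ lead to $s_0$. Then come $B$ \emph{blocks} of $h_0$ stages each, and each block starts in $s_0$. The first $h_0-1$ transitions of a block are deterministic and let the agent reach any working state. This is possible because $A^{h_0-1}\ge S$. At the last stage of the block, each pair of a working state and an action is called an \emph{arm}. With probability $1-q$, every arm leads to $s_0$, or to $\sgood$ if the block is the last one. With probability $q$, it \emph{exits} to $\sbad$, $\smid$ or $\sgood$.

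An exit from block $b$ arrives at stage $2+bh_0\le2+H/4\le H-H'+1$, so it does not miss any stage of the final phase. Thus $\sbad$ gives return $0$ and $\sgood$ gives return $H'$. In environment $i$, state $\smid$ pays $1$ at the stages $2+bh_0$ with $b\in[B-1]$, and pays $\frac14+\frac i{NH'}$ at each stage of the final phase. An exit to $\smid$ from block $b$ therefore gives return
\[
y_{ib}=H'/4+B-b+i/N .
\]
These $NB$ numbers are at least $1/N$ apart. Since $B\le H/8$, the ratio $x_{ib}=y_{ib}/H'$ lies in $(1/4,1/2]$.

Each arm has a sign $\sigma\in\{-1,0,1\}$ and a shift $\vartheta$. Given an exit from block $(i,b)$, the probabilities of $(\sbad,\smid,\sgood)$ are
\[
\big(\tfrac13,\tfrac13,\tfrac13\big)+\tfrac\sigma4\,(x_{ib}-1,\,1,\,-x_{ib})+\vartheta\,(-1,0,1).
\]
In each block, $m$ fixed arms have sign $+1$ and $m$ fixed arms have sign $-1$. The others, of which there is at least one, are \emph{neutral} and have $\sigma=\vartheta=0$. One of the $2m$ signed arms is \emph{special} and has $\vartheta=\zeta$. The other signed arms have $\vartheta=-\zeta$. All three probabilities are positive, and those of $\sbad$ and $\sgood$ are at least $\frac13-\frac3{16}-\frac1{48}=\frac18$.

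The instances differ only in the positions of the special arms. Let $\chi_{ib}$ be the sign of the special arm of block $(i,b)$. The expert always plays a fixed neutral arm. Its policy and the law of its demonstrations are thus the same in all instances.

\emph{The expert is optimal for some $U^E\in\fU_2$.} For $U\in\uU$ with $U(H')>0$, put $w_{ib}=U(y_{ib})/U(H')-x_{ib}$. Given an exit, the expected utility of an arm exceeds that of a neutral arm by
\begin{equation}\label{eq:adv}
U(H')\,(\sigma w_{ib}/4+\vartheta).
\end{equation}
Every policy that avoids $a_{\rm out}$ reaches block $b$ with probability $(1-q)^{b-1}\ge1/2$ and collects no reward before absorption. So the blocks can be optimized separately.

Let $U^\chi$ be piecewise linear through $(0,0)$, $(H',H')$, $(H,H)$ and the points $(y_{ib},\,y_{ib}-4\chi_{ib}\zeta H')$. Since $4\zeta H'\le1/(4N)$, its slopes lie in $[1/2,3/2]$, and so $U^\chi\in\fU_2$. For this utility, \eqref{eq:adv} equals $H'(\vartheta-\sigma\chi_{ib}\zeta)$, which is at most $0$ for every arm. The expert's value is at least $(1-q)^BH'\ge H/4$, so $a_{\rm out}$ is no better. Hence the expert is optimal for $U^E=U^\chi$ in all environments.

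\emph{A compatible utility reveals the signs.} Given $U$, guess $\widehat\chi_{ib}=+1$ if $w_{ib}<0$ and $\widehat\chi_{ib}=-1$ otherwise; guess arbitrarily if $U(H')=0$. For the special arm and for any arm of the opposite sign, \eqref{eq:adv} takes the two values $\pm U(H')(w_{ib}/4+\chi_{ib}\zeta)$. If the guess is wrong, the larger value is at least $U(H')\zeta$. Suppose that $\cC(U)\le\epsilon$ and that $W$ guesses are wrong. By \eqref{eq:pin},
\[
\epsilon\ge W\cdot\frac q2\cdot\frac H{16}\cdot\zeta,\qquad\text{that is,}\qquad W\le\frac{NB}{10}.
\]

\emph{The signs are costly to learn.} Draw the special arms independently and uniformly. For an $(\epsilon,1/10)$-correct algorithm, the expected fraction of wrong guesses is at most $2/10$. Let $T_0=10\tau_{\rm tot}/(NB)$. In any run, at most a tenth of the blocks receive more than $T_0$ calls to their arms. For each block, consider the run that halts and guesses $+1$ just before this number would exceed $T_0$. By averaging, there is a block $(i,b)$ whose halted run guesses $\chi_{ib}$ wrongly with probability at most $3/10$.

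Fix this block and condition on the special arms of the others. Let $\Prob_v$ be the law of the halted run when $v$ is the special arm. Let $\Prob_0$ be its law when all $2m$ signed arms have shift $-\zeta$. Bounding $\KL$ by the chi-squared divergence, one call to arm $v$ contributes at most $2\cdot8q(2\zeta)^2=32\zeta^2/B$ to $\KL(\Prob_0\|\Prob_v)$. Other calls contribute nothing. If $T_v$ counts the calls to $v$, the chain rule gives $\KL(\Prob_0\|\Prob_v)\le32\zeta^2\E_0[T_v]/B$, where $\sum_vT_v\le T_0$. By Pinsker's and Jensen's inequalities,
\[
\frac1{2m}\sum_v\mathrm{TV}(\Prob_0,\Prob_v)\le\sqrt{\frac{8T_0\zeta^2}{mB}} .
\]
Under $\Prob_0$, the guess differs from the sign of a uniformly chosen $v$ with probability $1/2$. So the square root is at least $1/2-3/10=1/5$. Therefore
\[
\tau_{\rm tot}=\frac{NBT_0}{10}\ge\frac{NmB^2}{2000\,\zeta^2}\ge c\,\frac{N^3SAH^4}{h_0^2\,\epsilon^2}.
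\]

\emph{Classification.} Use the instances built for accuracy $2\epsilon$, and run the classifier with $\Delta=\epsilon$ on the finitely many utilities $U^\chi$. With probability at least $9/10$, it accepts $U^E$ and accepts no utility with $\cC(U)>2\epsilon$. Returning any accepted utility solves extraction at accuracy $2\epsilon$ on these instances, so the bound above applies.
\end{proof}

\subsection{Demonstrations}

In both proofs below, the $N$ environments are identical and known. State $\smid$ pays $1/2$ at each stage of the final phase, for a return of $H'/2$. Let $U^\pm\in\fU_2$ be piecewise linear through $(0,0)$, $(H'/2,\,H'/2\pm H'/4)$, $(H',H')$ and $(H,H)$.

\begin{proof}[Proof of Theorem~\ref{thr:lower}(b)]
Let $q=200\epsilon/(NH)$. At stage $1$, every action other than $a_{\rm out}$ leads to each of two working states $s^+,s^-$ with probability $q$, and to $\sgood$ otherwise. In $s^\pm$, one \emph{safe} action leads to $\smid$. The other actions \emph{gamble}: they lead to $\sgood$ with probability $\frac12\pm\frac18$ and to $\sbad$ otherwise.

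The expert who always plays safe is optimal for $U^+$, and the expert who always gambles is optimal for $U^-$. Indeed, each makes the best choice in both $s^+$ and $s^-$, and has value at least $(1-2q)H'\ge H/4$. Let $\cC^+$ and $\cC^-$ be the corresponding (non)compatibilities. Deviating in $s^+$ and in $s^-$, respectively, shows that
\[
\cC^+(U)\ge Nq\big(\tfrac58U(H')-U(H'/2)\big),\qquad\cC^-(U)\ge Nq\big(U(H'/2)-\tfrac38U(H')\big).
\]
If both were at most $\epsilon$, adding them and using \eqref{eq:pin} would give $2\epsilon\ge NqH/64>3\epsilon$. So no output is correct for both experts.

The two experts differ only in $s^\pm$. We can therefore couple the two runs so that they coincide unless some demonstration visits $s^\pm$, which has probability at most $2q\tau^E_{\rm tot}$. When they coincide, at least one of them fails. Hence $1-2q\tau^E_{\rm tot}\le2/10$, that is, $\tau^E_{\rm tot}\ge NH/(500\epsilon)$.
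\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:lower}(c)]
Here there is no action $a_{\rm out}$. Let $k=\lfloor H/2\rfloor-1$ and $\zeta=32\epsilon/(NH)$. In each of the first $k$ stages, the next state is uniform over two working states, whatever the action. At stage $k+1$, one action leads to $\smid$. The others gamble, leading to $\sgood$ or $\sbad$ with equal probability. Every policy is optimal for the linear utility.

We consider deterministic experts that play a fixed action in the first $k$ stages. Such an expert is described by $N2^k$ labels, one for each environment and state history, which say whether it gambles. If $\overline q$ is the fraction of gambling labels, then $\cC(U^+)=NH'\overline q/4$.

Draw the labels independently, with gambling probability $\frac12+\zeta$ under one hypothesis and $\frac12-\zeta$ under the other. By Chebyshev's inequality and the assumption on $H$,
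\[
\Prob\big(|\overline q-\E\overline q|>\zeta/2\big)\le\frac1{N2^k\zeta^2}\le\frac1{10}.
\]
Let $\Delta=NH'/8$. Outside this event, $\cC(U^+)\ge\Delta+2\epsilon$ under the first hypothesis and $\cC(U^+)\le\Delta-2\epsilon$ under the second. The classifier's answer on $(U^+,\Delta)$ thus identifies the hypothesis with error probability at most $1/5$. So the two laws of the run are at total variation distance at least $3/5$.

Each demonstration reveals at most one new label, and each label contributes at most $16\zeta^2$ to the KL divergence. Pinsker's inequality gives $16\zeta^2\tau^E_{\rm tot}\ge2(3/5)^2$, which is the claim.

If experts may randomize, use the two experts that gamble with probability $\frac12\pm\zeta$ after every history. Then $\cC(U^+)=\Delta\pm NH'\zeta/4$ exactly, and the same argument needs no condition on $2^{H/2}$.
\end{proof}

\end{document}
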